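# Explicit circulant 0,1-matrices for compressed sensing from triangular systems of multivariable polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** For all $k\ge4$ and $m\ge2$ we construct a circulant $0,1$-matrix with at least $m$ columns, coherence at most $1/k$, and $k^{5/2+o(1)}(\sqrt k+\log m)$ rows. Any column can be computed in time polynomial in $k$ and $\log m$. When $\log m\ge k^{1/2+\varepsilon}$ and $k$ is large, this saves a power of $k$ over DeVore's circulant matrices. It does the same over every published $0,1$-construction of equal explicitness known to us, circulant or not. No improvement is claimed for $\log m\le\sqrt k$.

## 1 Introduction

Compressed sensing (CS) asks for a small number of linear measurements that determine every sparse vector. Matrices with entries $0$ and $1$ are attractive because each measurement is a plain sum, and circulant matrices because the measurements are convolutions.

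DeVore [2] obtained matrices with both properties from the graphs of polynomials in one variable over $\mathbb Z_p$. For $m$ columns and coherence $1/k$, they have about $k^2\log^2m$ rows. In [1], the construction is extended to homogeneous polynomials in several variables. That paper sets aside a comparison with DeVore's matrices because the sizes differ. If the comparison is made at equal $m$ and $k$, each new variable lowers the exponent of $\log m$ but costs another factor $k$.

Must a circulant matrix pay this factor for every variable? In the present work we show that it need not. We replace the single polynomial by a triangular system, in which each polynomial has low degree in its newest variable. The resulting circulant matrices have

$$n\le k^{5/2}\,(\sqrt k+\log m)\,\exp\!\big(C\sqrt{\log k\,\log\log k}\,\big)\tag{1}$$

rows, where $k\ge4$ and $C$ is an absolute constant. For $\log m\ge\sqrt k$, this is linear in $\log m$ and within a factor $k^{1/2+o(1)}$ of the lower bound for arbitrary real matrices. The same bound is attained by the first $n$ rows of a single square circulant $0,1$-matrix. Logarithms are to base $2$.

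## 2 Recovering sparse vectors

A vector $u\in\mathbb R^m$ is $s$-sparse if the number $\|u\|_0$ of its nonzero entries is at most $s$. Given an $n\times m$ matrix $\Phi$ with unit columns and the data $\Phi u$, one tries to find $u$ through one of the problems

$$P_0:\ \min\{\|v\|_0:\Phi v=\Phi u\},\qquad P_1:\ \min\{\|v\|_1:\Phi v=\Phi u\}.$$

Only the second is tractable in general. We therefore want matrices with few rows for which both problems return $u$.

## 3 On coherence and the known constructions

**Definition 3.1:** The coherence of a matrix $\Phi$ with nonzero columns $\phi_j$ is

$$\mu(\Phi)=\max_{i\ne j}\frac{|\langle\phi_i,\phi_j\rangle|}{\|\phi_i\|_2\|\phi_j\|_2}.$$

Suppose that $\mu(\Phi)\le1/k$ and that the columns are normalized. Then $P_0$ and $P_1$ recover every $s$-sparse vector with $s<(k+1)/2$ [3]. By Gershgorin's theorem, $\Phi$ also has the restricted isometry property (RIP) of Candès and Tao [4] of every order $s\le k$, with $\delta_s\le(s-1)/k$.

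**Definition 3.2:** As in [1, 2], an $n\times nl$ matrix is *circulant* if $\phi_{i+1,j+l}=\phi_{ij}$, with indices taken modulo $n$ and $nl$. Its columns are the cyclic shifts of its first $l$ columns. A family of matrices is *explicit* if a column can be computed deterministically from its index in time polynomial in $n$.

Every real matrix with $m\ge k^2$ columns and coherence at most $1/k$ has $\Omega(k^2\log m/\log k)$ rows [5]. Porat and Rothschild [6] reach $O(k^2\log m)$ rows with $0,1$ entries. Their algorithm takes time polynomial in $m$, which is not polynomial in $n$ in our range. Ta-Shma's codes [7] give explicit matrices with $k^{2+o(1)}\log m$ rows, but their entries are $\pm1$. Neither family is circulant.

The best published bounds for explicit $0,1$-matrices that we know are listed below, together with the bound from [1]. Factors logarithmic in $k\log m$ are omitted.

| Construction | Rows | Circulant |
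|---|---|---|
| Polynomials in one variable [2, 8, 9] | $k^2\log^2m$ | yes [2, 9] |
| Forms in a fixed number $v\ge2$ of variables [1] | $k^{v+1}(\log m)^{(v+1)/(v-1)}$ | yes |
| Low-degree Hermitian codes [10], for $\log m\le k^2$ | $k^{5/2}(\log m)^{5/4}$ | no |
| Codes from optimal towers of curves [11] | $k^3\log m$ | no |

The last two lines come from inserting the codes into DeVore's scheme, as in [12]. Varieties of higher dimension are considered in [13]. For the second line some forms must be left out: with $v=2$, the column of $x^r$ shares at least $p^2-p$ of its $p^2$ ones with its own shift by $p$ places. Partial circulant matrices with entries $\pm1$, in which $n$ is a power of $m$, appear in [14].

For fixed $\varepsilon>0$, large $k$ and $\log m\ge k^{1/2+\varepsilon}$, the bound (1) is smaller than every entry of the table by a power of $k$.

Several of our ingredients are known.

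- Columns as graphs, and the treatment of carries, come from [1, 2].
- The polynomial in Lemma 4.4 is that of the manipulation detection code of Cramer, Dodis, Fehr, Padró and Wichs [15].
- Evaluating a polynomial whose coefficients are a symbol of an outer code is standard in hashing [16].
- Counting solutions one variable at a time is the method of the Schwartz–Zippel lemma [17].
- Refining a tower by intermediate fields goes back to Ballet [18].

Our contribution is the system (2) below and the bound on its overlaps with all translates.

## 4 Construction of the columns using triangular systems

Throughout Sections 4 and 5, $t\ge1$ is an integer, $r=19t+2$, $p>r$ is a prime, $q=p^t$, and $N$ is an odd prime. We fix a basis of $\mathbb F_q$ and use it to identify $\mathbb Z_p^t$ with $\mathbb F_q$. The domain of our maps is the group

$$X=\mathbb Z_N\times\mathbb Z_p^t\times\mathbb Z_p^t\times\mathbb Z_p^t,\qquad |X|=Nq^3,$$

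and its elements are written $x=(z,u,a,b)$.

We first need a long code with short symbols. It comes from the following theorem.

**Theorem 4.1** [11, 19]**:** Let $\omega$ be a prime power, and let $K_j=\mathbb F_{\omega^2}(x_1,\dots,x_j)$, where

$$x_{i+1}^\omega+x_{i+1}=\frac{x_i^\omega}{x_i^{\omega-1}+1}.$$

Then $K_j$ has degree $\omega^{j-1}$ over $K_1$ and genus less than $\omega^j$. The pole of $x_1$ is totally ramified, with a rational place $P_\infty$ above it. The places $x_1=\theta$, where $\theta\in\mathbb F_{\omega^2}$ and $\theta^\omega+\theta\ne0$, split completely and give $\omega^j(\omega-1)$ rational places. For $e<\omega^j(\omega-1)$, a generator matrix of the code obtained by evaluating $L(eP_\infty)$ at these places can be computed in time polynomial in $\omega^j$.

**Lemma 4.2:** Let $\omega>3$ and $D$ be powers of $p$. There is a linear code over $\mathbb F_{\omega^2}$ of length $D(\omega-1)$ and dimension at least $D$ in which distinct words agree in at most $2D$ positions. A generator matrix can be computed in time polynomial in $D\omega$.

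**Proof:** If $D\le\omega$, take a Reed–Solomon code of dimension $D$.

Otherwise write $D=\omega^j/h$, where $j\ge2$ and $h<\omega$ is a power of $p$. The extension $K_j/K_{j-1}$ is Galois. Its group consists of the $\omega$ maps $x_j\mapsto x_j+\theta$ with $\theta^\omega+\theta=0$. Let $K$ be the fixed field of a subgroup $\Gamma$ of order $h$. The Hurwitz formula gives

$$g(K)-1\le\frac{g(K_j)-1}{h}<D,$$

so $g(K)\le D$.

The group $\Gamma$ permutes the evaluation places freely, so they lie over $D(\omega-1)$ rational places of $K$. Let $P$ be the place of $K$ below $P_\infty$, and evaluate $L(2DP)$ at those places. This space has dimension at least $2D+1-g(K)>D$, and its nonzero elements have at most $2D$ zeros.

Finally, $L(2DP)$ is the $\Gamma$-invariant part of $L(2\omega^jP_\infty)$, on which evaluation is injective. Our code is therefore obtained from the code of Theorem 4.1 by keeping the words that are constant on the $\Gamma$-orbits. This is a linear algebra computation. ∎

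We use this code to attach short labels to the points of $X$.

**Lemma 4.3:** There is a family $\mathcal F$ of at least $2^{Nq/p^2}$ maps $\Lambda:X\to\mathbb Z_p^{19t}$ with the following properties, for all $\Lambda,\Lambda'\in\mathcal F$.

(i) If $\Lambda(z,u,a,b)=\Lambda'(z',u',a',b')$, then $(u,a,b)=(u',a',b')$.

(ii) If $\zeta\in\mathbb Z_N$ and $(\Lambda,\zeta)\ne(\Lambda',0)$, then at most $3Nq/p$ points of $X$ satisfy $\Lambda(z+\zeta,u,a,b)=\Lambda'(z,u,a,b)$.

Each map can be computed from its index in time polynomial in $Nq$.

**Proof:** Apply Lemma 4.2 with $\omega=q^5$ and with $D$ the largest power of $p$ not exceeding $Nq/p$. We have $D>Nq/p^2$ and $\omega-1\ge q^2p^2$, so the length is at least $Nq^3$. Keep $Nq^3$ positions and index them by $X$. Each codeword becomes a map $f:X\to\mathbb F_{\omega^2}\cong\mathbb Z_p^{10t}$. Distinct codewords give distinct maps, since $2D<Nq^3$.

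Represent $z\in\mathbb Z_N$ by an integer in $[0,N)$, and put

$$\sigma(z)=\big(z\bmod q^3,\ (z^2\bmod N)\bmod q^3\big),$$

written with $6t$ digits in base $p$. Let $\mathcal F$ consist of the maps

$$\Lambda_f(x)=(u,a,b,\sigma(z),f(x)).$$

There are at least $2^D$ of them, and (i) is clear.

For (ii), suppose first that $\zeta=0$. The two codewords are then distinct and agree at no more than $2D\le2Nq/p$ points.

Now let $\zeta\ne0$. A solution must satisfy $\sigma(z+\zeta)=\sigma(z)$. This is impossible if $N\le q^3$. If $N>q^3$, it forces $2\zeta z+\zeta^2$ to be congruent modulo $N$ to a multiple of $q^3$ in $(-N,N)$. There are at most $2N/q^3+1\le3N/q^3$ such multiples, and each determines $z$. With $q^3$ choices of $(u,a,b)$, we get at most $3N\le3Nq/p$ solutions. ∎

A label $c\in\mathbb Z_p^{19t}$ will be used as the coefficient vector of the polynomial

$$\pi_c(y)=y^r+\sum_{\nu=1}^{r-2}c_\nu y^\nu.$$

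**Lemma 4.4** [15]**:** Let $s,e\in\mathbb Z_p$, and suppose that $s\ne0$ or $c\ne c'$. Then $\pi_c(y+s)-\pi_{c'}(y)=e$ has at most $r-1$ solutions $y\in\mathbb Z_p$.

**Proof:** The left side has degree at most $r-1$. If $s\ne0$, its coefficient of $y^{r-1}$ is $rs\ne0$. If $s=0$, it equals $\sum_{\nu\ge1}(c_\nu-c'_\nu)y^\nu$. In both cases it is nonconstant. ∎

We now define the system. List the last $2t$ coordinates of $x$ as

$$(y_1,\dots,y_{2t})=(a_1,\dots,a_t,b_1,\dots,b_t).$$

Let $x^{(i)}\in X$ be the *prefix* obtained from $x$ by replacing $y_i,\dots,y_{2t}$ with zeros. For $\Lambda\in\mathcal F$ put

$$H_i(x)=\pi_{\Lambda(x^{(i)})}(y_i),\qquad1\le i\le2t.$$

Thus $H_i$ has degree $r$ in $y_i$, and its coefficients depend only on the earlier variables. Each $y_i$ serves as an evaluation point and also helps to select the later polynomials.

Define $Q_\Lambda=(A_1,\dots,A_t,B_1,\dots,B_t,M):X\to\mathbb Z_p^{3t}$ by

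$$A_i=H_i,\qquad B_i=H_{t+i}+\sum_{\nu=i+1}^{t}b_\nu\,a_i^{\,\nu},\qquad M=au^2+bu.\tag{2}$$

Here $A_i$ and $B_i$ are computed in $\mathbb Z_p$, and $M$ is computed in $\mathbb F_q$. The graph

$$\mathcal G(\Lambda)=\{(x,Q_\Lambda(x)):x\in X\}$$

has $Nq^3$ points and lies in the group $G=X\times\mathbb Z_p^{3t}$, of order $Nq^6$.

**Theorem 4.5:** Let $\Lambda,\Lambda'\in\mathcal F$ and $\xi\in G$, with $(\Lambda,\xi)\ne(\Lambda',0)$. Then

$$|\mathcal G(\Lambda)\cap(\mathcal G(\Lambda')+\xi)|\le(r+2)^{2t}Nq.$$

**Proof:** Write $\xi=(s,e)$, with $s=(\zeta,\eta,\alpha,\beta)\in X$, and put $(s_1,\dots,s_{2t})=(\alpha,\beta)$. We must count the $x\in X$ with

$$Q_\Lambda(x+s)-Q_{\Lambda'}(x)=e.\tag{3}$$

We refer to the components of (3) as the equations $A_i$, $B_i$ and $M$. Three observations will be used.

(a) Since $(x+s)^{(i)}=x^{(i)}+s^{(i)}$, the term $H_i$ contributes

$$\pi_{\Lambda(x^{(i)}+s^{(i)})}(y_i+s_i)-\pi_{\Lambda'(x^{(i)})}(y_i)\tag{4}$$

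to (3). Fix $x^{(i)}$. If $s_i\ne0$ or the two labels differ, then by Lemma 4.4 the expression (4) takes any given value for at most $r-1$ values of $y_i$. By Lemma 4.3(i), this applies to every prefix as soon as one of $\eta,s_1,\dots,s_i$ is nonzero.

(b) If $\alpha_i=0$, the sum in $B_i$ contributes $\sum_{\nu>i}\beta_\nu a_i^\nu$. This depends on $a_i$ alone.

(c) The left side of equation $M$ is $\eta b$ plus a function of $(u,a)$. If $\eta=0$, it equals $\alpha u^2+\beta u$.

*Case 1: $\eta\ne0$.* Choose $(z,u)$ in $Nq$ ways. By (a), the equations $A_1,\dots,A_t$ leave fewer than $r$ choices for each of $a_1,\dots,a_t$ in turn. By (c), equation $M$ then determines $b$. There are at most $r^tNq$ solutions.

*Case 2: $\eta=0$ and $\alpha\ne0$.* Let $j$ be the least index with $\alpha_j\ne0$. By (c) there are at most $2N$ choices of $(z,u)$. Choose the other variables in the following order.

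- The variables $a_1,\dots,a_{j-1}$ have $p^{j-1}$ choices.
- By (a), the equations $A_j,\dots,A_t$ leave at most $r^{t-j+1}$ choices of $a_j,\dots,a_t$.
- For $i<j$ we have $\alpha_i=0$, so by (b) the contribution of the sum in $B_i$ is now known. By (a), the equations $B_1,\dots,B_{j-1}$ leave at most $r^{j-1}$ choices of $b_1,\dots,b_{j-1}$.
- The variables $b_j,\dots,b_t$ have $p^{t-j+1}$ choices.

The product is $2r^tNq$, whatever the value of $j$.

*Case 3: $\eta=\alpha=0$, $\zeta=0$ and $\Lambda=\Lambda'$.* If $\beta=0$, then $s=0$ and $e\ne0$, so (3) has no solution. Otherwise let $j$ be the least index with $\beta_j\ne0$. By (c), equation $M$ determines $u$, which leaves $N$ choices of $(z,u)$.

- For $i<j$ we have $s^{(t+i)}=0$ and $s_{t+i}=0$, so $H_{t+i}$ contributes zero. By (b), equation $B_i$ prescribes the value of $\sum_{\nu\ge j}\beta_\nu a_i^\nu$. This is a nonconstant polynomial in $a_i$ of degree at most $t<r$. Hence $a_1,\dots,a_{j-1}$ have at most $r^{j-1}$ choices.
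- The $t$ variables $a_j,\dots,a_t,b_1,\dots,b_{j-1}$ have $q$ choices.
- By (a) and (b), the equations $B_j,\dots,B_t$ leave at most $r^{t-j+1}$ choices of $b_j,\dots,b_t$.

There are at most $r^tNq$ solutions.

*Case 4: $\eta=\alpha=0$ and $(\Lambda,\zeta)\ne(\Lambda',0)$.* By (b), the $i$-th equation in the list $A_1,\dots,A_t,B_1,\dots,B_t$ sets (4) equal to a quantity determined by $x^{(i)}$. Let $Z_i$ be the number of tuples $(z,u,y_1,\dots,y_i)$ satisfying the first $i$ of these equations. Thus $Z_0=Nq$.

Call a prefix $x^{(i)}$ *bad* if the two labels in (4) coincide. If one of $s_1,\dots,s_{i-1}$ is nonzero, no prefix is bad, by Lemma 4.3(i). Otherwise $s^{(i)}=(\zeta,0,0,0)$, and by Lemma 4.3(ii) at most $3Nq/p$ prefixes are bad.

A bad prefix has at most $p$ admissible values of $y_i$, and any other prefix has at most $r-1$. Therefore

$$Z_i\le(r-1)Z_{i-1}+3Nq.$$

Induction gives $Z_i\le(r+2)^iNq$. So there are at most $(r+2)^{2t}Nq$ solutions.

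The four cases are exhaustive, and $2r^t\le(r+2)^{2t}$. ∎

**Note 1:** The untranslated graphs need only Case 4, which uses neither $M$ nor the sums in (2). Those terms are there to separate a graph from its own translates. Without them, a change in $b_t$ would affect only $B_t$. Some nonzero translate of the graph would then contain at least a fraction $1/p$ of its points.

The coordinate $M$ enlarges $G$ by a factor $q$, and in Cases 2 and 3 it cuts the count by about $q$. We need a saving of about $q^2$, and the sums supply what is missing without enlarging $G$. They pair $a_i$ only with those $b_\nu$ for which $\nu>i$. This is why the powers of $p$ in Cases 2 and 3 multiply to $q$ for every $j$.

## 5 On passing to circulant matrices

Order $G=\mathbb Z_N\times\mathbb Z_p^{6t}$ lexicographically. Put $n=Nq^6$, and let $\iota:G\to\mathbb Z_n$ give the position of an element in this order. Let $V_\Lambda\in\{0,1\}^n$ be the indicator vector of $\iota(\mathcal G(\Lambda))$. It has $w=Nq^3$ ones.

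Put $l=|\mathcal F|$, and let $\Phi_0$ be the $n\times nl$ circulant matrix whose first $l$ columns are the vectors $V_\Lambda$. A cyclic shift differs from a translation of $G$ only by carries.

**Lemma 5.1:** Two columns of $\Phi_0$ with different indices have inner product at most

$$\lambda=2^{6t}(r+2)^{2t}Nq.$$

**Proof:** Such an inner product counts the $\gamma\in\mathcal G(\Lambda')$ with $\iota(\gamma)+\tau\in\iota(\mathcal G(\Lambda))$, where $\tau\in\mathbb Z_n$ and $(\Lambda,\tau)\ne(\Lambda',0)$. Adding digit by digit gives

$$\iota^{-1}(\iota(\gamma)+\tau)=\gamma+\iota^{-1}(\tau)+\epsilon,$$

where $\epsilon\in\{0,1\}^{6t+1}$ is the vector of carries. Its last entry is $0$. So the element $\xi=\iota^{-1}(\tau)+\epsilon$ takes at most $2^{6t}$ values as $\gamma$ varies.

If $\tau\ne0$, each value that occurs is nonzero, because $\iota(\gamma)+\tau\ne\iota(\gamma)$. If $\tau=0$, then $\Lambda\ne\Lambda'$. In either case Theorem 4.5 applies to each $\xi$, and summing over them gives the bound. ∎

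**Theorem 5.2:** The circulant $0,1$-matrix $\Phi_0$ has $Np^{6t}$ rows and at least $2^{Np^{t-2}}$ columns, and

$$\mu(\Phi_0)\le\left(\frac{184\,t}{p}\right)^{2t}.$$

**Proof:** By Lemma 5.1,

$$\mu(\Phi_0)\le\frac\lambda w=\left(\frac{8(r+2)}{p}\right)^{2t},$$

and $r+2=19t+4\le23t$. The number of columns comes from Lemma 4.3. ∎

The same vectors also give a matrix that acts by a single convolution. Write the vectors $V_\Lambda$ one after another, as blocks of a sequence $(v_i)$ indexed by $\mathbb Z_{nl}$. Define

$$\Psi_{ij}=v_{i-j},\qquad0\le i<n,\quad j\in\mathbb Z_{nl}.$$

Thus $\Psi$ consists of the first $n$ rows of a square circulant matrix.

**Theorem 5.3:** We have $\mu(\Psi)\le4\,(184\,t/p)^{2t}$.

**Proof:** The values of $Q_\Lambda$ occupy the last $3t$ digits. Hence every run of $q^3$ consecutive terms starting at a multiple of $q^3$ contains exactly one $1$. A column of $\Psi$ is a window of length $n=wq^3$, so it has at least $w-1$ ones.

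Take two columns $j\ne j'$. As $i$ runs from $0$ to $n-1$, each of $i-j$ and $i-j'$ moves into a new block at most once. The range of $i$ therefore splits into at most three intervals, on each of which both indices stay in fixed blocks $V_\Lambda$ and $V_{\Lambda'}$.

The contribution of such an interval is at most the inner product of $V_\Lambda$ shifted by $j$ with $V_{\Lambda'}$ shifted by $j'$. These are columns of $\Phi_0$ with different indices. Indeed, if $\Lambda=\Lambda'$ and $j\equiv j'\pmod n$, then $i-j$ and $i-j'$ are the same position in the same block, which forces $j=j'$.

Lemma 5.1 now gives $\mu(\Psi)\le3\lambda/(w-1)\le4\lambda/w$. ∎

## 6 Extension to arbitrary $k$ and $m$

It remains to choose the number of variables and the two primes.

**Theorem 6.1:** There is an absolute constant $C$ with the following property. For all integers $k\ge4$ and $m\ge2$, there is an integer

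$$n\le k^{5/2}\,(\sqrt k+\log m)\,\exp\!\big(C\sqrt{\log k\,\log\log k}\,\big)$$

and there are two $0,1$-matrices, each with $n$ rows, at least $m$ columns and coherence at most $1/k$.

- The first is circulant, and all its columns have the same weight.
- The second consists of the first $n$ rows of a square circulant matrix.

Any column of either matrix can be computed from its index in time polynomial in $k$ and $\log m$. After normalization of the columns, both satisfy RIP of every order $s\le k$, with $\delta_s\le(s-1)/k$.

**Proof:** Put

$$t=\left\lceil\sqrt{\frac{\log k}{\log\log k}}\,\right\rceil,\qquad T=184\,t\,(4k)^{1/(2t)}.$$

By Bertrand's postulate there is a prime $p$ with $T\le p\le2T$. Then $p>r$ and $(184t/p)^{2t}\le1/(4k)$. By Theorems 5.2 and 5.3, both $\Phi_0$ and $\Psi$ have coherence at most $1/k$.

Let $N$ be the least odd prime with $N\ge p^2(\log m)/q$. Then $l\ge2^{Nq/p^2}\ge m$. Bertrand's postulate gives $N\le3+2p^2(\log m)/q$, and so

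$$n=Nq^6\le3q^6+2p^2q^5\log m.$$

Moreover,

$$q=p^t\le2\sqrt k\,(368\,t)^t.$$

Both $t\log(368t)$ and $\log p$ are $O(\sqrt{\log k\,\log\log k})$, which gives the bound on $n$.

The primes and the fields can be found by exhaustive search in time polynomial in $n$. By Lemma 4.3 and (2), each $V_\Lambda$ can be computed in time polynomial in $n$. A column of either matrix involves at most two of these vectors, and $n$ is polynomial in $k$ and $\log m$. The RIP statement follows from the coherence bound, as in Section 3. ∎

**Note 2:** The number of variables grows with $k$, yet for $\log m\ge\sqrt k$ the exponent of $k$ stays at $5/2$. For example, take $\log m=k$ and ignore factors $k^{o(1)}$. DeVore's circulant matrices have $k^4$ rows, and the Hermitian matrices, which are not circulant, have $k^{15/4}$. Theorem 6.1 gives $k^{7/2}$, and the lower bound is $k^3$.

For $\log m\le\sqrt k$, DeVore's matrices remain at least as good as ours. For $\log m\ge\sqrt k$, the gap between (1) and the lower bound is, up to $k^{o(1)}$, the factor $q$ spent on the coordinate $M$. We do not know whether an explicit circulant $0,1$-matrix can avoid it.
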